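# The number of penalty functions needed by the MDR method for a nonbinary response

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a response variable with $k$ ordered values, forecasts are compared by the mean absolute error weighted with a penalty function. A collection of factors can attain the optimal error without being significant. We study the least size $J(k,\varepsilon)$ of a family of penalty functions, fixed in advance, with the following property. In every model with finitely many finite-valued factors, if a collection is optimal for the whole family, then the omitted factors change the conditional law of the response by less than $\varepsilon$ in total variation. It is proved that, up to a factor polylogarithmic in $k/\varepsilon$, this size equals
$$\sup_{r\in\mathbb N}\;k^{1-1/r^2}\varepsilon^{-1/r},$$
and that $J(k,1)=k-1$. An almost sure guarantee for the selection of factors by cross-validation is deduced.

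**Keywords:** Nonbinary response variable; Significant factors; Error function; Penalty function; Weighted median; Dimensionality reduction.

## 1. Introduction

In medical and genetic studies a response $Y$, such as the stage of a disease, is recorded together with many factors $X_1,\dots,X_n$. One looks for a small *significant* collection of factors, that is, one which determines the conditional law of $Y$. The *multifactor dimensionality reduction* (MDR) method of Ritchie et al. [12] addresses this task for a binary response. Bulinski and Rakitko [4] developed a version for a response with finitely many ordered values; see also [3,5]. They assess a forecast $f$ by the error $\mathsf E|Y-f(X)|\psi(Y)$, where $\psi$ is a penalty function. They prove that a significant collection minimizes this error and that cross-validation estimates the error consistently.

The converse to the first statement is false. The optimal forecast is a weighted median, and a factor may affect the law of $Y$ without moving that median. The obvious remedy is to use several penalty functions. How many are needed to reveal every dependence of size $\varepsilon$?

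The closest earlier work concerns the recovery of class probabilities from weighted classifiers. For two classes, Wang, Shen and Liu [15] bracket the probability by a grid of weights, which takes about $1/\varepsilon$ weights. Shin et al. [13] apply this idea to dimension reduction. For $k$ classes one has used a grid of size exponential in $k$ [17], a grid for each pair of classes [16], and $k-1$ grids with a baseline class [19]. A grid of regression quantiles is employed in [18]. These papers analyze particular schemes. To our knowledge, the least possible number of penalty functions has not been determined for a nonbinary response.

We show that, up to logarithmic factors, it is
$$\Phi(k,\varepsilon):=\sup_{r\in\mathbb N}k^{1-1/r^2}\varepsilon^{-1/r}=\sup\left\{\frac1\varepsilon,\ \frac{k^{3/4}}{\varepsilon^{1/2}},\ \frac{k^{8/9}}{\varepsilon^{1/3}},\ \dots\right\}.\tag{1}$$
Up to such factors, a response with $k$ values therefore costs no more than a binary one when $\varepsilon\le k^{-3/2}$. For $\varepsilon=1/k$ the answer is $k^{5/4}$. This lies strictly between the orders of the two natural guesses, $k+1/\varepsilon$ and $k/\varepsilon$.

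Section 2 reduces the question to the separation of two laws by weighted medians and solves the case $\varepsilon=1$ exactly (Theorem 1). Section 3 gives the lower bound (Theorem 2). Section 4 gives the upper bound (Theorem 3), by a probabilistic construction in which the power of the logarithm is not optimized. Section 5 contains the application to the selection of factors (Theorem 4).

## 2. Notation and auxiliary results

Let $Y$ take values in $\mathbb Y=\{1,\dots,k\}$, $k\ge2$. After a shift, the setting of [4] corresponds to $k=2m+1$. A *model* is a joint law of $Y$ and a vector $X=(X_1,\dots,X_n)$ of finite-valued factors, where $n$ is arbitrary. A *penalty function* is a nonzero vector $\psi\in\mathbb R_+^k$.

For $v\in\mathbb R^k$ and $A\subset\mathbb Y$ put $v(A)=\sum_{y\in A}v_y$. We write $\mathbb I_A$ for the indicator of $A$ and $\sharp A$ for its cardinality. Products, moduli and minima of vectors are taken componentwise. The total variation distance between two laws is $\rho(p,q)=\|p-q\|_1/2$. The letters $c,C$ denote positive absolute constants which may vary from line to line.

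For $\beta\subset\{1,\dots,n\}$ set
$$Err_\psi(\beta)=\min_f\mathsf E|Y-f(X_\beta)|\psi(Y),\qquad Err^*_\psi=Err_\psi(\{1,\dots,n\}),$$
the minimum being over $\mathbb Y$-valued functions. Let $M=\{x:\mathsf P(X=x)>0\}$, and let $p^x$ be the law of $Y$ given $X=x$. The *defect* of $\beta$ is
$$d(\beta)=\max\{\rho(p^x,p^{x'}):\ x,x'\in M,\ x_\beta=x'_\beta\}.$$
A collection is significant exactly when its defect is zero.

Let $0<\varepsilon\le1$. A finite family $\Psi$ of penalty functions is called *$\varepsilon$-resolving* if, for every model and every $\beta$,
$$Err_\psi(\beta)=Err_\psi^*\ \text{ for all }\psi\in\Psi\quad\Longrightarrow\quad d(\beta)<\varepsilon.$$
Denote by $J(k,\varepsilon)$ the least size of such a family.

As in [4], introduce the signed sums
$$L_t(v)=\sum_{y<t}v_y-\sum_{y\ge t}v_y,\qquad t=1,\dots,k+1.$$
We call $y\in\mathbb Y$ a *$\psi$-median* of $v\ge0$ if $L_y(\psi v)\le0\le L_{y+1}(\psi v)$. The increment of the convex function $u\mapsto\sum_y|y-u|\psi_yv_y$ from $t-1$ to $t$ equals $L_t(\psi v)$. Hence the $\psi$-medians are its minimizers on $\mathbb Y$, and they form a nonempty interval.

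**Lemma 1.** *The following conditions are equivalent.*

(a) *The family $\Psi$ is $\varepsilon$-resolving.*

(b) *Any two laws on $\mathbb Y$ at distance at least $\varepsilon$ have no common $\psi$-median for some $\psi\in\Psi$.*

(c) *For every law $p$ and every vector $z$ such that*
$$|z|\le p,\qquad z(\mathbb Y)=0,\qquad\|z\|_1=\varepsilon,\tag{2}$$
*there are $\psi\in\Psi$ and $t$ with*
$$|L_t(\psi p)|<|L_t(\psi z)|.\tag{3}$$

**Proof.** The equality $Err_\psi(\beta)=Err^*_\psi$ holds if and only if, for each value of $x_\beta$, the corresponding laws $p^x$, $x\in M$, have a common $\psi$-median. Thus (b) implies (a).

Suppose that $p,q$ violate (b). Take independent symmetric binary factors $X_1,X_2$, and let $Y$ have law $p$ or $q$ according to the value of $X_2$. Then $\beta=\{1\}$ violates (a).

Finally, any two laws can be written as $p\pm z$, and their distance is $\|z\|_1$. Their intervals of $\psi$-medians are disjoint exactly when $L_t(\psi(p+z))$ and $L_t(\psi(p-z))$ have strictly opposite signs for some $t$. This is (3). Multiplying $z$ by a number greater than one preserves (3), so it suffices to consider $\|z\|_1=\varepsilon$. □

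**Theorem 1.** *For all $k\ge2$ one has $J(k,1)=k-1$. Moreover, $J(k,\varepsilon)\ge\max\{k-1,\lfloor1/\varepsilon\rfloor\}$ for $0<\varepsilon\le1$.*

**Proof.** The empty family is not resolving. Let $1\le\sharp\Psi\le k-2$. For $\eta>0$, denote by $u_{\psi,\eta}(p)$ the unique minimizer of
$$\sum_y|y-u|\psi_yp_y+\eta u^2,\qquad u\in[1,k].$$
It is continuous in $p$. The topological Radon theorem [1] states that a continuous map of the $(k-1)$-dimensional simplex into $\mathbb R^{k-2}$ identifies two points of disjoint faces. So there are laws $p^\eta,q^\eta$ with disjoint supports such that $u_{\psi,\eta}(p^\eta)=u_{\psi,\eta}(q^\eta)$ for all $\psi\in\Psi$.

Let $\eta\to0$ along a subsequence on which the two faces are fixed and all these quantities converge. We obtain laws $p,q$ with $\rho(p,q)=1$ whose weighted errors have a common real minimizer for each $\psi$. Its integer part is a common $\psi$-median. Hence $J(k,\varepsilon)\ge J(k,1)\ge k-1$.

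Now take $k-1$ penalty functions whose entries are positive and algebraically independent over $\mathbb Q$. Suppose that $p,q$ have disjoint supports $A,B$ and a common median $y$ for each $\psi$. If $y\notin A$, then $L_y(\psi p)=L_{y+1}(\psi p)=0$. Otherwise $y\notin B$, and $L_y(\psi q)=0$. Since $\sharp A+\sharp B\le k$, either $\sharp A$ of these equations hold for $p$, or $\sharp B$ of them hold for $q$. A square matrix with entries $\pm\psi_y$ is then singular, which contradicts algebraic independence.

For the last bound, consider the laws $(1-u,u,0,\dots,0)$. For each $\psi$ there is $u_\psi\in[0,1]$ such that $1$ is a median when $u\le u_\psi$ and $2$ is a median when $u\ge u_\psi$. By Lemma 1 the points $u_\psi$ must cut $[0,1]$ into intervals shorter than $\varepsilon$. Thus $\sharp\Psi+1>1/\varepsilon$. □

**Remark 1.** The penalty $\psi(y)=1/\mathsf P(Y=y)$, used in [4,14], depends on the law $\pi$ of $Y$. Such dependence does not reduce the required size when all $\pi_y$ are positive. Indeed, if $p,q$ violate (b), then $\pi$ is a mixture of $(p+q)/2$, with a small positive weight, and another law. Let $X_1$ indicate the component, and let $X_2$ choose between $p$ and $q$ within the first component. Then $\{1\}$ violates (a) in a model with marginal law $\pi$.

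Note also that (1) gives
$$\max\{k,1/\varepsilon\}\le\Phi(k,\varepsilon)\le k/\varepsilon,\qquad\Phi(k,\varepsilon)=1/\varepsilon\ \text{ for }\varepsilon\le k^{-3/2}.\tag{4}$$

## 3. Lower bound for the number of penalty functions

We employ two known results. By Ball's theorem [2], a sum of independent uniform variables on intervals of lengths $a_1,\dots,a_k$ has density at most $\sqrt2/\|a\|_2$.

The second is the partial coloring lemma of Lovett and Meka [9]. Let $v^j\in\mathbb R^k$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le k/16$. The lemma provides $x\in[-1,1]^k$ with
$$\|x\|_1\ge k/4,\qquad|\langle x,v^j\rangle|\le c_j\|v^j\|_2\ \text{ for all }j.\tag{5}$$

**Theorem 2.** *For all $k\ge2$ and $0<\varepsilon\le1$ one has $J(k,\varepsilon)\ge c\,\Phi(k,\varepsilon)/\log^4k$.*

**Proof.** By Theorem 1 and (4), we may assume that $k$ exceeds a large constant and $\varepsilon\ge k^{-2}$. Fix $r\in\mathbb N$ and put
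$$h=k^{1/r},\qquad\delta=(\varepsilon h)^{1/r},\qquad b=h/\delta,\qquad\Delta=48\delta/h=48\varepsilon\delta^{1-r}.$$
The $r$th term of (1) equals $k/\delta$. If $\delta\ge1/48$, Theorem 1 suffices. So let $\delta<1/48$. Since $\delta\ge h^{-2}$, we have
$$h\ge2,\qquad r\le\log_2k,\qquad\delta\ge k^{-2},\qquad k^{-2}\le\Delta\le1.$$
We show that no family $\Psi$ with $\sharp\Psi\le ck/(\delta\log^4k)$ is $\varepsilon$-resolving.

Take independent random variables $G_y,U_y$, $y\in\mathbb Y$. Here $U_y$ is uniform on $[1,2]$, while $G_y\in\{0,\dots,r-1\}$ and $\mathsf P(G_y\ge i)=h^{-i}$ for $0\le i<r$. Set $v_y=b^{G_y}U_y$. Then
$$\mathsf Ev(\mathbb Y)\le\tfrac32k\sum_{i=0}^{r-1}\delta^{-i}\le3k\delta^{1-r}.\tag{6}$$

For a penalty function $\psi$ put
$$a_y=\psi_yb^{G_y},\qquad\sigma=\|a\|_2\ge\|\psi\|_2,\qquad\Lambda=8\sqrt{\log k},\qquad\xi=\Lambda\Delta\sigma.$$
Let $y(\psi)$ be the least $\psi$-median of $v$. Call $\psi$ *critical* if $|L_t(\psi v)|<\xi$ for $t=y(\psi)$ or $t=y(\psi)+1$. The main step is the estimate
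$$\mathsf P(\psi\text{ is critical})\le C\delta\log^4k\quad\text{for every }\psi.\tag{7}$$

We have $L_{y+1}(\psi v)-L_y(\psi v)\le4a_y$. Hence a critical $\psi$ satisfies $|L_t(\psi v)|\le\min\{\xi,4a_y\}$ for some $y$ and some $t\in\{y,y+1\}$.

Condition on $G=(G_y)$, and let $\mu_t$ be the conditional mean of $L_t(\psi v)$. Since $\mu_{t+1}-\mu_t=3a_t$, the sets
$$W=\{t:|\mu_t|\le2\Lambda\sigma\},\qquad V=\{y:\ y\in W,\ y+1\in W\}$$
are intervals, and $a(V)\le2\Lambda\sigma$. As $\xi\le\Lambda\sigma$, Hoeffding's inequality shows that the indices $t\notin W$ contribute at most $k^{-2}$ in total. At most two pairs $(y,t)$ have $t\in W$ and $y\notin V$. Ball's theorem therefore yields
$$\mathsf P(\psi\text{ is critical}\mid G)\le\frac C\sigma\Big(\xi+\sum_{y\in V}\min\{\xi,a_y\}\Big)+k^{-2}.\tag{8}$$

Introduce the classes $D_{ij}=\{y:G_y=i,\ 2^j\le\psi_y<2^{j+1}\}$, $j\in\mathbb Z$. We claim that, with probability at least $1-k^{-2}$, every interval $V'$ and all $i,j$ satisfy
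$$\sharp(V'\cap D_{ij})\le Ch\log k\,\big(1+\sharp(V'\cap D_{i+1,j})\big).\tag{9}$$
For $i=r-1$ this follows from Chernoff's inequality, since the number of $y$ with $G_y=r-1$ is binomial with mean $h$.

For $i<r-1$, condition on the sets $D_{ij}\cup D_{i+1,j}$, $j\in\mathbb Z$. Their elements have $G_y=i+1$ independently, each with probability at least $1/(2h)$. The probability that one of these sets contains $\lceil Ch\log k\rceil$ successive elements with $G_y=i$ is thus at most $k^{1-C/2}$. In the absence of such runs (9) holds. Summing over $i$ proves the claim.

For $y\in D_{i+1,j}$ one has $h2^{j+1}b^i\le2\delta a_y$. Hence, under (9), the class $D_{ij}$ contributes to the sum in (8) at most
$$C\log k\,\big(h\xi+\delta\,a(V\cap D_{i+1,j})\big).$$
The classes with $2^{j+1}b^i\le\xi/k$ contribute at most $\xi$ altogether. Every other nonempty class has $\xi/(2k)<2^jb^i\le\sigma$, so there are at most $C\log^2k$ of them. Since $h\xi=48\Lambda\delta\sigma$ and $a(V)\le2\Lambda\sigma$, we obtain (7).

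By (6), (7) and Markov's inequality, if $c$ is small we can fix $v$ so that $v(\mathbb Y)\le12k\delta^{1-r}$ and at most $k/64$ members of $\Psi$ are critical. Apply (5) to the linear forms $x(\mathbb Y)$ and
$$L_t(\psi x),\qquad\psi\in\Psi,\quad t\in\{y(\psi),y(\psi)+1\}.$$
Take $c_j=0$ for the first form and for critical $\psi$, and $c_j=\Lambda$ otherwise. This is allowed because $1+k/32+2k^3k^{-4}\le k/16$.

The vectors $v\pm\Delta x$ are nonnegative and have total mass $v(\mathbb Y)$. For critical $\psi$, the perturbation leaves both relevant signed sums unchanged. For the other $\psi$, it changes them by at most $\xi$. So $y(\psi)$ is a median of both vectors for every $\psi\in\Psi$. After normalization their distance is
$$\frac{\Delta\|x\|_1}{v(\mathbb Y)}\ge\frac{\Delta}{48\delta^{1-r}}=\varepsilon.$$
It remains to use Lemma 1. □

## 4. Construction of resolving families

Throughout this section $\ell=\log_2(2k/\varepsilon)\ge2$ and $\Phi=\Phi(k,\varepsilon)$. We write $A\lesssim B$, or $B\gtrsim A$, if $A\le\ell^CB$.

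**Theorem 3.** *There is an absolute constant $C$ such that $J(k,\varepsilon)\le\ell^C\,\Phi(k,\varepsilon)$ for all $k\ge2$ and $0<\varepsilon\le1$.*

Each penalty function will be a combination of four indicators. The first provides many positions which the median can occupy. The second and third move the median across these positions. The fourth isolates a point at which the two laws differ.

Random subsampling, residues modulo primes and binary digit tests are borrowed from combinatorial sparse recovery [6,7]. Separation of all distant pairs by random hyperplanes is familiar from [11]. Here one penalty function defines many hyperplanes, and the task is to use enough of them at once.

A *block* is a nonempty set of the form $\{y\in\mathbb Y:\lfloor(y-1)/2^i\rfloor=j\}$, where $0\le i\le\ell$. Every interval in $\mathbb Y$ is a union of at most $C\ell$ blocks.

**Lemma 2.** (i) *Let $\eta=\ell^{-C_0}$, where $C_0$ is a constant. There is a family $\mathcal H$ of subsets of $\mathbb Y$, with $\sharp\mathcal H\lesssim1$, having the following property. If $Q$ is a block, $I$ is empty or a block disjoint from $Q$, and $v\ge0$, then some $H\in\mathcal H$ satisfies*
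$$Q\subset H,\qquad H\cap I=\varnothing,\qquad v(H\setminus Q)\le\eta\,v(\mathbb Y).$$

(ii) *For each $g\in\{1,2,4,\dots\}$ there is a random set $F_g\subset\mathbb Y$, taking at most $\lceil100g\ell\rceil$ values, such that*
$$\mathsf Ev(F_g)\le\frac{2v(\mathbb Y)}g,\qquad\mathsf E\min\{1,w(F_g)\}\ge\frac{w(\mathbb Y)}{4g}\tag{10}$$
*for all $v\ge0$ and all $w\in[0,1]^k$ with $w(\mathbb Y)\le g$.*

**Proof.** (i) Consider the sets $\{y:\lfloor(y-1)/2^i\rfloor\equiv j\pmod P\}$, where $P$ is one of the first $\lceil\ell/\eta\rceil$ primes. Take $i,j$ corresponding to $Q$. A nonzero integer of modulus less than $k$ has at most $\ell$ prime divisors. Averaging over $P$ therefore gives a set with the first and third properties.

Two disjoint blocks are distinguished by a binary digit of $y-1$ which is constant on each. So let $\mathcal H$ consist of the above sets and their intersections with the sets on which one digit is fixed.

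(ii) Draw $\lceil100g\ell\rceil$ independent sets, each containing every point independently with probability $1/g$. Such a set meets a given $S$ with $\sharp S\le g$ with probability at least $\sharp S/(2g)$. We require that each point lie in at most a fraction $2/g$ of the sets, and that each such $S$ meet at least a fraction $\sharp S/(4g)$ of them. By Chernoff's inequality this fails with probability at most
$$ke^{-33\ell}+\sum_{j\ge1}k^je^{-6\ell j}<1.$$
Fix a successful list and let $F_g$ be uniform on it. The first inequality in (10) is clear. The second holds for indicators of sets of size at most $g$, and it extends by concavity to their convex hull. That hull contains all the stated $w$. □

A *random set of order $\bar g$* is $B=F_g\cap H$. Here $g$ is uniform among the powers of two not exceeding $\bar g$, and $H$ is independent and uniform on $\mathcal H$. The number of its possible values is $\lesssim\bar g$.

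Now fix $p,z$ satisfying (2), and let $k_p\ge2$ be the size of the support of $p$. For real $u\in[1,k_p]$, let $\tau(u)$ be the largest solution of $\sum_y\min\{1,p_y/\tau\}=u$. Put
$$w^u=\min\{1,p/\tau(u)\},\qquad T(u)=u\tau(u)=\sum_y\min\{p_y,\tau(u)\}.$$
The functions $\tau$ and $T$ are continuous and nonincreasing, and $T(1)=1$. Each of the sets $\{z>0\}$ and $\{z<0\}$ has $p$-mass at least $\varepsilon/2$, so $\tau(2)\ge\varepsilon/2$. For every $A\subset\mathbb Y$,
$$p(A)\ge\tau(u)w^u(A),\quad\text{with equality if }w^u(A)<1.\tag{11}$$

Divide the support of $z$ into classes $\{\alpha\le|z_y|<2\alpha\}$, where $\alpha$ is an integer power of two. The classes with $\alpha<\varepsilon/(100k)$ have total $|z|$-mass at most $\varepsilon/50$, and at most $5\ell$ other classes are nonempty. Hence some class has $|z|$-mass at least $\varepsilon/(250\ell)$. Let $S_0$ be such a class with the least $\alpha$, and put $s_0=\sharp S_0$. Then
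$$\alpha s_0\ge\frac{\varepsilon}{500\ell},\qquad\sum_{|z_y|<\alpha}|z_y|\le\frac\varepsilon{25}.\tag{12}$$

Let $s_1$ be the largest $u\in[1,k_p]$ with $T(u)\ge1/2$. Set
$$s=\max\{s_0/2,s_1\},\qquad\tau_*=\tau(s),\qquad\Delta=\varepsilon/T(s).$$
If $s=s_0/2$, then $\tau_*\ge\alpha$, because $p\ge|z|$. If $s=s_1$, then $T(s)\ge1/2$. Also, either $s=k_p$ or $T(s)\le1/2$. Consequently
$$\tau_*\gtrsim\varepsilon/k,\qquad\varepsilon\le\Delta\lesssim1,\qquad p(\{y:p_y<\tau_*\})\le1/2.\tag{13}$$

Put $\nu=p+|z|/\varepsilon+\mathbb I_{S_0}/s_0$, so that $\nu(\mathbb Y)=3$. Call $I$ *light* if it is empty or is a block with $\nu(I)\le1/20$.

Let $\bar g$ be the least power of two exceeding $\ell^{C_0}s$. In Lemmas 3 and 5, $B$ is a random set of order $\bar g$, and $C_0$ is a sufficiently large absolute constant. The estimates which determine how large it must be do not involve $C_0$.

**Lemma 3.** *Let $I$ be light, $\theta\in\mathbb R$ and $z'=z-\theta p$. With probability $\gtrsim1$, the set $B$ misses $I$ and*
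$$|L_t(\mathbb I_Bz')|\gtrsim\Delta|L_t(\mathbb I_Bp)|+\varepsilon/k\quad\text{for all }t.$$

**Proof.** Put $v=|z'|+\Delta p$. We first find $a\gtrsim\varepsilon/k$ and a nonempty $S\subset\mathbb Y\setminus I$ such that
$$|z'_y|\ge a,\quad|z'_y|\gtrsim\Delta p_y\quad(y\in S),\qquad\sum_y\min\{1,v_y/a\}\lesssim\sharp S\lesssim s.\tag{14}$$

Suppose that $s=s_0/2$ and $|\theta|\tau_*\le\alpha/2$. Take $a=\alpha/2$ and $S=\{y\in S_0\setminus I:p_y<\tau_*\}$. At most $s$ points have $p_y\ge\tau_*$, so $\sharp S\ge s_0/4$. On $S$ we have $|z'_y|\ge a$, and $\Delta p_y\le\Delta\tau_*=\varepsilon/s\lesssim a$ by (12). Further,
$$\sum_y\min\{1,v_y/a\}\le\frac\varepsilon a+s\max\Big\{1,\frac{(|\theta|+\Delta)\tau_*}a\Big\}\lesssim s_0.$$
Thus (14) holds.

In the remaining cases put $Z=\|z'\|_1$. Since $z'(\mathbb Y)=-\theta$, we have $Z\ge|\theta|$. Also $Z\ge\varepsilon-|\theta|$, so $Z\ge\varepsilon/2$. Moreover, $Z\gtrsim\Delta$. Indeed, if $s=s_1$, then $\Delta\le2\varepsilon$. Otherwise
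$$|\theta|>\frac{\alpha}{2\tau_*}=\frac{\Delta\alpha s}{2\varepsilon}\gtrsim\Delta.$$

Let $E=\{y\notin I:\ p_y\ge\tau_*\text{ or }|z_y|\ge\alpha\}$. Then $\sharp E\le s+\varepsilon/\alpha\lesssim s$. By (12) and (13), the $|z'|$-mass outside $E$ is at most
$$\varepsilon/25+\varepsilon/20+|\theta|(1/2+1/20)\le0.73Z.$$
Delete from $E$ the points with $|z'_y|<Z(p_y+1/k)/10$. Their mass is at most $0.2Z$. The remaining points fall into at most $C\ell$ classes $\{a\le|z'_y|<2a\}$. One of these classes, $S$, satisfies $a\,\sharp S\gtrsim Z$. Since $v(\mathbb Y)=Z+\Delta\lesssim Z$, we again obtain (14).

Now let $w=\min\{1,v/a\}$, so that $w(\mathbb Y)\le\ell^{C_1}\sharp S$ with an absolute constant $C_1$. Choose the power of two $g$ with $\sharp S\le g<2\sharp S$. For large $C_0$ we have $g\le\bar g$. By (10) and Markov's inequality, with probability at least $1/16$ the set $F_g$ contains a point $y\in S$ and $w(F_g)\le32\ell^{C_1}$.

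On this event apply Lemma 2(i) to the block $\{y\}$ and the vector $w\mathbb I_{F_g}$. For some $H\in\mathcal H$, the set $B=F_g\cap H$ contains $y$, misses $I$, and satisfies $w(B\setminus\{y\})\le32\ell^{C_1}\eta\le1/2$. Then $v(B\setminus\{y\})\le a/2$, and for every $t$
$$|L_t(\mathbb I_Bz')|\ge|z'_y|/2,\qquad\Delta|L_t(\mathbb I_Bp)|\le\Delta p_y+a/2\lesssim|z'_y|.$$
The required $g$ and $H$ are drawn with probability $\gtrsim1$. □

The particular form of (1) enters in the next statement.

**Lemma 4.** *There exist a light $I$, a nonempty set $\mathcal T\subset\mathbb Y$, a power of two $g_*$, numbers $\sigma\in[\tau_*,1]$ and $u\in[2,\max\{2,s\}]$, and blocks $Q_-,Q_+$ with the following properties.*

(a) *Either $\mathcal T\subset I$ or $\sharp\mathcal T=1$. Moreover, $g_*\,\sharp\mathcal T\le2s$ and $\Delta\,\sharp\mathcal T\gtrsim s/\Phi$.*

(b) *The blocks $Q_\pm$ miss $I$, $w^u(Q_\pm)\ge cu/\ell$, and $\max Q_-<t\le\min Q_+$ for all $t\in\mathcal T$.*

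(c) *With probability at least $1/64$, the set $R=F_{g_*}$ has $p(R)\le\sigma$, and there are at least $\sharp\mathcal T/32$ indices $t\in\mathcal T$ at which the values $L_t(\mathbb I_Rp)$ are pairwise at least $\Delta\sigma/8$ apart.*

**Proof.** Put $\delta=s/\Phi$ and $h=\delta/\Delta$. Let $C_2$ be a large absolute constant.

If $h\le C_2\ell$, take $I=\varnothing$, $g_*=\sigma=1$ and $u=2$. The vector $w^2$ has total mass $2$ and entries at most $1$. So there is $t$ for which both $\{y<t\}$ and $\{y\ge t\}$ have $w^2$-mass at least $1/2$. Set $\mathcal T=\{t\}$, decompose the two sides into blocks, and choose the heaviest block on each side. Then (a)–(c) hold.

Let $h>C_2\ell$. We claim that some $u_0\ge1$ satisfies
$$hu_0\le s,\qquad T(hu_0)\ge\delta\,T(u_0).\tag{15}$$
Let $r\ge1$ be the least integer with $h^r>s$. If (15) fails for all $u_0=h^i$, $0\le i\le r-2$, then $T(s)\le T(h^{r-1})\le\delta^{r-1}$. Therefore
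$$\varepsilon=\Delta T(s)\le\delta^r/h<\delta^rs^{-1/r}.$$
This gives $\Phi=s/\delta<s^{1-1/r^2}\varepsilon^{-1/r}$, which contradicts (1) since $s\le k$.

Put $u=hu_0$ and $\sigma=\tau(u_0)$. By (15), $\tau(u)\ge\Delta\sigma$. Split $\mathbb Y$ into 62 successive intervals, each of $w^u$-mass at least $u/124$. One of the 60 inner intervals has $\nu$-mass at most $1/20$. It contains a light block $I$ with $w^u(I)\ge cu/\ell$. The two outer intervals contain blocks $Q_\pm$ as in (b).

Choose $g_*\in[128u_0,256u_0)$. For large $C_2$ we have $w^u(I)\ge g_*$. Proceeding from left to right, cut from $I$ at least $w^u(I)/(2g_*)$ disjoint intervals $V_j$ with $w^u(V_j)\in[g_*/2,g_*]$. Let $\mathcal T$ be the set of their left endpoints. Then $\sharp\mathcal T\gtrsim h$ and $g_*\sharp\mathcal T\le2u$, which proves (a).

By (10), $\mathsf P(w^u(R\cap V_j)\ge1/16)\ge1/16$ for every $j$. So with probability at least $1/32$ this inequality holds for at least $\sharp\mathcal T/32$ intervals. For each of them $p(R\cap V_j)\ge\Delta\sigma/16$ by (11), and hence their left endpoints have the required spacing. Finally, (10) and (11) give
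$$\mathsf P(p(R)>\sigma)\le\mathsf P(w^{u_0}(R)\ge1)\le2u_0/g_*\le1/64.\qquad\square$$

**Lemma 5.** *In the notation of Lemma 4, with probability $\gtrsim1$ the set $B$ misses $I$ and*
$$L_t(\mathbb I_Bp)\ge p(B)/3\gtrsim\varepsilon/k\quad\text{for all }t\in\mathcal T.$$
*The same is true with $-L_t$ in place of $L_t$.*

**Proof.** Write $w=w^u$ and $Q=Q_-$. For large $C_0$, Lemma 2(i) provides $H\supset Q$ which misses $I$ and has $w(H\setminus Q)\le w(Q)/32$. Choose the power of two $g\in[u,2u)$. These $g$ and $H$ are drawn with probability $\gtrsim1$. Given them, (10) shows that
$$\zeta=\min\{1,w(B\cap Q)\}-2w(B\setminus Q)$$
has mean at least $w(Q)/(8g)\gtrsim1$. Since $\zeta\le1$, the event $\{\zeta\ge\mathsf E\zeta/2\}$ has probability at least $\mathsf E\zeta/2$.

On this event $w(B\setminus Q)<1$. By (11),
$$p(B\cap Q)\ge2p(B\setminus Q),\qquad p(B\cap Q)\gtrsim\tau(u)\gtrsim\varepsilon/k.$$
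This proves the first assertion. The second is obtained with $Q_+$. □

**Proof of Theorem 3.** Consider the random penalty function
$$\psi=\mathbb I_R+\lambda_1\mathbb I_{B_1}+\lambda_2\mathbb I_{B_2}+\lambda_3\mathbb I_{B_3}.\tag{16}$$
Here $R=F_{g_*}$, the $B_i$ are random sets of order $\bar g$, and the $\log_2\lambda_i$ are uniform on $[-C_3\ell,C_3\ell]$. All these objects are independent. Their joint law depends on $p,z$ only through the pair $(g_*,\bar g)$.

Let $\mathcal A(p,z)$ be the event that all $B_i$ miss $I$ and (3) holds for some $t\in\mathcal T$. We first show that
$$\mathsf P(\mathcal A(p,z))\gtrsim\bar g/\Phi.\tag{17}$$

If a set $B$ misses $I$, then $L_t(\mathbb I_Bv)$ does not depend on $t\in\mathcal T$, whatever the vector $v$. With probability $\gtrsim1$, the set $R$ satisfies Lemma 4(c), and $B_1,B_2$ satisfy the first and second assertions of Lemma 5 respectively. Fix such sets. For $t\in\mathcal T$ put
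$$b_1=L_t(\mathbb I_{B_1}p),\qquad b_2=-L_t(\mathbb I_{B_2}p),\qquad\theta=-L_t(\mathbb I_{B_2}z)/b_2,\qquad z'=z-\theta p.$$
Then $|\theta|\le p(B_2)/b_2\le3$ and $L_t(\mathbb I_{B_2}z')=0$.

With probability $\gtrsim1$, the set $B_3$ satisfies Lemma 3 for this $\theta$. Fix it too, and put $b_3=L_t(\mathbb I_{B_3}p)$ and $e=L_t(\mathbb I_{B_3}z')$. Then $|e|\ge\Delta'|b_3|$ for some $\Delta'$ with $\Delta\lesssim\Delta'\le\min\{1,\Delta\}$.

The numbers $b_1,b_2,|e|,\sigma,\Delta'$ all lie in $[2^{-C\ell},4]$. Hence, for large $C_3$, the values of $\lambda_i$ used below belong to their range. Require that
$$\lambda_1b_1\in[4\sigma,8\sigma],\qquad\lambda_3|e|\in[\Delta'\sigma,2\Delta'\sigma].\tag{18}$$
Then, for $t\in\mathcal T$,
$$L_t(\psi p)=A_t-\lambda_2b_2,\qquad L_t(\psi z')=A'_t+\lambda_3e.$$
Here $A_t\in[\sigma,11\sigma]$ does not depend on $\lambda_2$, and $A'_t$ depends on neither $\lambda_2$ nor $\lambda_3$.

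Consider the event that (18) holds together with
$$|L_t(\psi z')|\ge\Delta'\sigma/4,\qquad|L_t(\psi p)|<\Delta'\sigma/16.\tag{19}$$
For each $\lambda_1$, the first inequality holds on at least half of the interval allowed for $\lambda_3$. For each admissible pair $\lambda_1,\lambda_3$, the second holds when $\lambda_2b_2$ lies in a certain subinterval of $[\sigma/2,12\sigma]$ of length $\Delta'\sigma/8$. The event thus has probability $\gtrsim\Delta$. It implies (3), because
$$|L_t(\psi z)|\ge|L_t(\psi z')|-3|L_t(\psi p)|>\Delta'\sigma/16.$$

At the indices provided by Lemma 4(c), the values $L_t(\psi p)$ are at least $\Delta\sigma/8$ apart. The corresponding events (19) are therefore disjoint. Their total probability is $\gtrsim\Delta\,\sharp\mathcal T\gtrsim s/\Phi$, and (17) follows.

It remains to choose penalty functions which serve all $p,z$ simultaneously. Fix the pair $(g_*,\bar g)$, and consider all $p,z$ leading to it. For them $\sharp\mathcal T\le j_0:=2\bar g/g_*$. Each $\mathcal A(p,z)$ is the set of outcomes for which all $B_i$ miss $I$ and
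$$\Big|\alpha_{R,j}+\sum_{i=1}^3\lambda_i\gamma_{B_i}\Big|<\Big|\alpha'_{R,j}+\sum_{i=1}^3\lambda_i\gamma'_{B_i}\Big|\quad\text{for some }j\le j_0.$$
The real parameters $\alpha_{R,j},\alpha'_{R,j},\gamma_B,\gamma'_B$ are the relevant signed sums of $p$ and $z$, with unused parameters set to zero. By Lemma 2, their number $D$ satisfies $D\lesssim g_*j_0+\bar g\lesssim\bar g$.

For $N$ given outcomes, membership in such a set is determined by $I$ and by the signs of $2Nj_0$ linear forms in the parameters. There are at most $k^2$ choices of $I$, and at most $(4Nj_0+1)^D$ sign patterns. Hence this class of sets has Vapnik–Chervonenkis dimension $\lesssim\bar g$.

We now use the net theorem of Haussler and Welzl [8], in the form given in [10, Section 10.2]. For a class of events of dimension at most $d$, $d\ge2$, and for $0<\pi\le1/2$, some set of at most $Cd\pi^{-1}\log(1/\pi)$ outcomes meets every event of the class having probability at least $\pi$. By (17) and (4), we obtain $\lesssim\Phi$ functions (16) which serve all the $p,z$ under consideration.

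The number of possible pairs $(g_*,\bar g)$ is $\lesssim1$. Take the union of the corresponding families and discard the zero function. The resulting family satisfies Lemma 1(c). □

Theorems 2 and 3 together determine the exponent at every polynomial accuracy.

**Corollary 1.** *For each fixed $\gamma>0$,*
$$\lim_{k\to\infty}\frac{\log J(k,k^{-\gamma})}{\log k}=1+\max_{r\in\mathbb N}\Big(\frac\gamma r-\frac1{r^2}\Big).$$

The limit is a piecewise linear function of $\gamma$. It has infinitely many breaks, at the points $1/r+1/(r+1)$, $r\in\mathbb N$.

## 5. Dimensionality reduction

Fix a model and a number $K\ge2$ of folds, and let $N$ i.i.d. observations be given. Denote by $\widehat{Err}_{K,\psi}(\beta)$ the $K$-fold cross-validation error of the algorithm which predicts $Y$ by the least empirical $\psi$-median in each cell of $X_\beta$. By [4, Lemma 3], for every fixed $\psi$ and $\beta$,
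$$\widehat{Err}_{K,\psi}(\beta)\to Err_\psi(\beta)\quad\text{a.s.},\ N\to\infty.\tag{20}$$

**Theorem 4.** *Assume that the model has a significant collection of size $n_0$, and let $\Psi$ be $\varepsilon$-resolving. Let $\widehat\beta_N$ minimize $\sum_{\psi\in\Psi}\widehat{Err}_{K,\psi}(\beta)$ over the collections of size $n_0$. Then, almost surely, $d(\widehat\beta_N)<\varepsilon$ for all large $N$. If, in addition, every nonsignificant collection of size $n_0$ has defect at least $\varepsilon$, then almost surely $\widehat\beta_N$ is significant for all large $N$.*

**Proof.** One has $Err_\psi(\beta)\ge Err^*_\psi$, with equality for every $\psi$ when $\beta$ is significant. Thus the minimizers of $\sum_\psi Err_\psi(\beta)$ are exactly the collections attaining $Err_\psi^*$ for all $\psi\in\Psi$. Each of them has defect less than $\varepsilon$. There are finitely many collections and penalty functions. By (20), almost surely $\widehat\beta_N$ is therefore one of these minimizers for all large $N$. □

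**Remark 2.** By Theorem 3, a family of size at most $\ell^C\Phi(k,\varepsilon)$ can be used in Theorem 4, whatever the number of factors. Conversely, suppose that $\sharp\Psi<c\,\Phi(k,\varepsilon)/\log^4k$. Theorem 2 and the proof of Lemma 1 then give a model with two independent binary factors in which $\{2\}$ is significant and $\{1\}$ has defect at least $\varepsilon$. Yet the two collections have equal errors for every $\psi\in\Psi$.

**Remark 3.** A resolving family also recovers the class probabilities. Suppose that one optimal forecast at a point $x\in M$ is known for each member of an $\varepsilon$-resolving family. The laws having these forecasts as medians are described by linear inequalities. By Lemma 1(b), every such law is at distance less than $\varepsilon$ from $p^x$.
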